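# A mixing-time trichotomy for noisy pairwise interaction network systems with Morse–Smale-type drift on good expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time pairwise interaction network systems, and more general systems with smooth jump rates, on graphs whose degrees may stay bounded as the number $n$ of agents grows. The allowed transitions of an agent are assumed to have positive rates and to connect all states. The mean-field ODE is assumed to have a Lyapunov function that decreases strictly outside finitely many equilibria and periodic orbits, each linearly stable or unstable. The graph must have out-degrees at most a constant multiple of the average and be a sufficiently good spectral expander, with a threshold independent of $n$.

Under these assumptions, the mixing time is $O(\log n)$ if the only attractor is an equilibrium, of order $n$ if it is a periodic orbit, and exponential in $n$ if there are several attractors. From every initial configuration, the law of the whole system approaches a mixture of phases, one for each attractor, and the generator has exactly one exponentially small eigenvalue per attractor. Neither reversibility, monotonicity, nor weak interaction is required.

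## I. Introduction

In a pairwise interaction network (PIN) model, agents located at the nodes of a graph change state through spontaneous mutations and through meetings with their neighbors. Examples arise in epidemiology, opinion dynamics, and evolutionary game theory. These Markov chains are typically irreversible and their stationary distributions are not explicit. Predictions about their long-run behavior are therefore usually drawn from the mean-field ordinary differential equation (ODE).

On the complete graph this practice is well supported, because the vector of state frequencies, called the type, is itself a Markov chain. It follows the ODE over bounded horizons [2], and its stationary distributions concentrate near recurrent points [3], [4]. Relaxation near a stable equilibrium is analyzed in [5], and transitions between attractors in [6]. For small-noise diffusions, the slow loss of phase along a limit cycle is described in [7].

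On other graphs the type is not Markovian. Finite-horizon approximations were obtained by Keliger [8] and by Sridhar and Kar [9]. Como, Fagnani, and Zampieri [1] proved an infinite-horizon invariance principle: on asymptotically totally mixing networks, stationary distributions concentrate where the derivative of a mean-field Lyapunov function vanishes. Their condition forces the average degree to diverge. Their result also does not separate stable from unstable invariant sets, nor bound the time needed to reach stationarity.

At bounded degree, comparing drifts cannot settle these questions. The drift of the type differs from the mean-field drift by a configuration-dependent term of constant order, whereas the noise has order $n^{-1/2}$. An arbitrary error of that size could trap the system at a saddle, split a stable equilibrium into several phases, or destroy the coherence of an oscillation.

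The closest results we know at bounded degree concern reversible spin systems. Ising and Potts dynamics on random regular graphs relax within a phase from sufficiently biased initial configurations [10], [11], [12]. Higher-order spectral gaps hold for approximately low-rank Ising models [13], and rapid mixing of the hard-core model follows from a spectral condition [14]. These works allow stronger interactions than we do, but they treat particular Gibbs measures.

In this paper, we treat general noisy dynamics whose mean-field ODE has finitely many nondegenerate recurrent orbits, in the sense of Assumptions 1 and 2 below. We show that none of the above pathologies occurs on a sufficiently good expander. The attractors of the ODE determine the number of phases and which of three mixing regimes holds. The results cover random regular graphs of large fixed degree and all initial configurations, including those on basin boundaries.

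The proofs study the discrete gradient of the semigroup and have three ingredients.

- The average of this gradient over the agents evolves approximately by the adjoint linearization of the ODE, while the rest contracts. We express this as a Bochner-type inequality, in the tradition of [15], [16], [14], using a norm from the theory of switched linear systems [17].
- Near an unstable orbit, we construct a function of the whole configuration whose zero set acts as a stable manifold. Using the distance from a stable manifold to prove escape goes back to Pemantle [18]. Here the manifold of the ODE is too inaccurate, and we obtain a replacement from a Lyapunov–Perron-type integral for a system stabilized by feedback.
- Near a stable periodic orbit, contraction holds only transversally, as in [19]. The missing component of the gradient is controlled by the time derivative of the semigroup.

Section II introduces the models, Section III states the results, and Section IV gives a PIN model in each regime. Section V contains the proofs and Section VI concludes. The Appendix proves a lemma on linear systems.

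**Notation.** For a finite set $\mathcal A$ with $|\mathcal A|\ge2$, let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^{\mathcal A}$ and $\mathcal P$ the probability simplex. Let $E$ be the subspace of zero-sum vectors and $\Pi$ the orthogonal projection onto it. Euclidean norms are written $|\cdot|$, the supremum norm $\|\cdot\|_\infty$, and total variation distance $\|\cdot\|_{\rm TV}$. A smooth function $F$ on $\mathcal P$ is the restriction of a $C^\infty$ function on $\mathbb R^{\mathcal A}$, and $F'$ is its differential along $E$.

## II. PIN models and problem description

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops, with $n$ nodes and average degree $d=|\mathcal E|/n>0$. An undirected edge counts as two links. Set $A_{uv}=1/d$ if $(u,v)\in\mathcal E$, and $A_{uv}=0$ otherwise. A configuration $x\in\mathcal X=\mathcal A^{\mathcal V}$ has *type* and *local fields*
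$$\theta(x)=\frac1n\sum_v\mathbf e_{x_v},\qquad h_u(x)=\sum_vA_{uv}\mathbf e_{x_v}.\tag{1}$$
Write $x^{uj}$ for $x$ with its $u$-th entry replaced by $j$, and let $\Delta_{uj}f(x)=f(x^{uj})-f(x)$.

Let $Q(h)$ be an $\mathcal A\times\mathcal A$ matrix with zero row sums that depends smoothly on $h\in\mathbb R^{\mathcal A}$. We consider the Markov chain $X(t)$ with generator
$$Lf(x)=\sum_u\sum_{j\ne x_u}Q_{x_uj}(h_u(x))\,\Delta_{uj}f(x).\tag{2}$$
Its semigroup is $\mathsf P_t=e^{tL}$ and its type process is $\Theta(t)=\theta(X(t))$.

The PIN model of [1], with interaction probability $\rho$, mutation matrix $P$, and interaction tensor $\phi$, corresponds to
$$Q(h)=(1-\rho)(P-I)+\rho\sum_{l\in\mathcal A} h_l\,(\phi(l)-I).\tag{3}$$
In that case, (2) performs the steps of the discrete-time model at the times of a Poisson process of rate $n$. This leaves the stationary distributions unchanged. Nonlinear choices of $Q$ include logit dynamics for population games.

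**Assumption 1.** There is a strongly connected directed graph $\mathcal T$ on $\mathcal A$ such that, for $i\ne j$, $Q_{ij}>0$ on $\mathbb R_+^{\mathcal A}$ if $(i,j)\in\mathcal T$, and $Q_{ij}\equiv0$ otherwise.

For (3), this means that $\rho<1$, that $P$ is irreducible, and that every change of state an interaction can cause can also be caused by a mutation. The mutation rates may be arbitrarily small.

Under Assumption 1 the chain has a unique stationary distribution $\mu$. We want to describe $\mu$, the approach to it, and the mixing time
$$t_{\rm mix}=\inf\Big\{t:\ \max_x\|\mathsf P_t(x,\cdot)-\mu\|_{\rm TV}\le\tfrac14\Big\}.$$

## III. Main results

### A. Limit drift and critical elements

The mean-field ODE on $\mathcal P$ is
$$\dot\theta=\overline D(\theta):=Q(\theta)^\top\theta.\tag{4}$$
Let $\Phi_t$ be its semiflow and $J=\overline D{}'$ its Jacobian on $E$. For smooth $F$, put $\dot F=F'\overline D$.

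**Definition 1.** A *critical element* $\mathcal K$ is an equilibrium or a nonconstant periodic orbit of (4). We parametrize it by a solution $\gamma(s)$ of minimal period $T$, with $T=1$ for an equilibrium. Its *multipliers* are the eigenvalues of the time-$T$ map of
$$\dot z=J(\gamma(s))z,\qquad z\in E.\tag{5}$$
It is *unstable* if some multiplier has modulus greater than one. It is *stable* if all multipliers have modulus less than one, except for an algebraically simple multiplier $1$ in the case of a periodic orbit.

**Assumption 2.** There are a finite union $\mathcal Z$ of critical elements, each stable or unstable, and a continuous function $V:\mathcal P\to\mathbb R$, nonincreasing along solutions of (4), such that $V(\Phi_1\theta)<V(\theta)$ for $\theta\notin\mathcal Z$.

We denote the stable elements by $\mathcal K_1,\dots,\mathcal K_k$ and call them the *attractors*. We also write
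$$\mathcal X_{\mathcal K}(r)=\{x:\operatorname{dist}(\theta(x),\mathcal K)\le r\}.$$

**Remark 1.** Assumption 2 holds if (4) has a Lyapunov function in the sense of [1] for which $\{\dot V=0\}$ is a finite union of hyperbolic critical elements. It also holds if every solution converges to one of finitely many hyperbolic critical elements and there is no cycle of connecting orbits, as in Morse–Smale systems. The elements then form a Morse decomposition, and Conley's theorem provides $V$ [20], [21].

### B. Expander networks

**Definition 2.** For $\varepsilon>0$ and $\kappa\ge1$, the graph $\mathcal G$ is an *$(\varepsilon,\kappa)$-expander* if all its out-degrees are at most $\kappa d$ and
$$\|A-n^{-1}\mathbf 1\mathbf 1^\top\|_{2\to2}+n^{-1/2}\le\varepsilon.\tag{6}$$

Condition (6) implies that the total mixing gap of [1] is at most $\varepsilon$. We thus use a stronger norm than [1], but we do not require it to vanish.

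For every fixed $\varepsilon$, a random $d$-regular graph of sufficiently large fixed degree is an $(\varepsilon,1)$-expander with high probability [22]. An Erdős–Rényi graph with $np\ge\log n$ is an $(\varepsilon,\kappa)$-expander with high probability, for an absolute constant $\kappa$ [23].

### C. Long-run behavior on expander networks

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\kappa\ge1$. There exist $\varepsilon,c,C>0$, depending only on $Q$ and $\kappa$, such that on every $(\varepsilon,\kappa)$-expander:*

*(i) if $k=1$ and $\mathcal K_1$ is an equilibrium, then $t_{\rm mix}\le C\log n$;*

*(ii) if $k=1$ and $\mathcal K_1$ is a periodic orbit, then $cn\le t_{\rm mix}\le Cn$;*

*(iii) if $k\ge2$, then $e^{cn}\le t_{\rm mix}\le e^{Cn}$.*

The order $\log n$ in (i) is attained already by independent agents. The next result describes the law of the whole configuration, also when mixing is slow.

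**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\kappa\ge1$ and $r>0$. There exist $\varepsilon,c,C>0$, depending only on $Q,\kappa,r$, such that the following holds on every $(\varepsilon,\kappa)$-expander. There are probability distributions $\nu_a$ supported on $\mathcal X_{\mathcal K_a}(r)$, and functions $p_a:\mathcal X\to[0,1]$ with $\sum_{a=1}^kp_a=1$, with these properties.*

*(a) For all $x$ and $t\ge0$,*
$$\Big\|\mathsf P_t(x,\cdot)-\sum_ap_a(x)\nu_a\Big\|_{\rm TV}\le C\Big(ne^{-ct}+p_{\rm per}(x)e^{-ct/n}+(1+t)e^{-cn}\Big),\tag{7}$$
*where $p_{\rm per}$ is the sum of the $p_a$ over the periodic attractors. Moreover, $\|\mu-\sum_a\mu(p_a)\nu_a\|_{\rm TV}\le Ce^{-cn}$.*

*(b) If $\mathcal K_a$ is an equilibrium, then for every $f:\mathcal X\to\mathbb R$,*
$$\operatorname{Var}_{\nu_a}f\le C\,\mathbb E_{\nu_a}\sum_{u,j}(\Delta_{uj}f)^2+Ce^{-cn}\|f\|_\infty^2.\tag{8}$$

*(c) If $\mathcal K_a$ is a periodic orbit, then for $x\in\mathcal X_{\mathcal K_a}(c)$ and $t\ge0$,*
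$$\mathbb E_x|\Theta(t)-\mathbb E_x\Theta(t)|^2\le Ct/n.\tag{9}$$

By (8), the type fluctuates by $O(n^{-1/2})$ about its mean in an equilibrium phase, even at fixed degree. By (9), oscillations remain asymptotically deterministic for times $o(n)$.

**Corollary 1.** *In the setting of Theorem 1, the constants can be chosen so that $L$ has exactly $k$ eigenvalues of modulus at most $e^{-cn}$, counted with algebraic multiplicity. All other eigenvalues have real part at most $-c/n$, and at most $-c$ if every attractor is an equilibrium.*

The following local result explains why unstable elements do not appear in these statements. It does not need Assumption 2.

**Theorem 3.** *Let Assumption 1 hold, let $\kappa\ge1$, and let $\mathcal K$ be an unstable critical element. There exist $r,\varepsilon,c,C>0$ such that, on every $(\varepsilon,\kappa)$-expander, the exit time $\tau$ from $\mathcal X_{\mathcal K}(r)$ satisfies*
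$$\mathbb P_x(\tau>t)\le Cne^{-ct}\qquad\text{for all }x\text{ and }t\ge0.$$

## IV. Examples of applications

The rates in this section have the form (3) after multiplication by a constant, and they satisfy Assumption 1.

### A. The SIRS epidemic model

Let the states $0,1,2$ stand for susceptible, infected, and recovered. Take $Q_{01}=\alpha+a_1h_1$, $Q_{12}=a_2$, and $Q_{20}=a_3$, with all four parameters positive. With the increasing function $q(s)=a_2s/(a_1s+\alpha)$, equation (4) reads
$$\dot\theta_1=(a_1\theta_1+\alpha)\big(1-\theta_1-\theta_2-q(\theta_1)\big),\qquad\dot\theta_2=a_2\theta_1-a_3\theta_2.$$
Let $(z_1,z_2)$ be an equilibrium. A variant of the function used in [1] is
$$V=\int_{z_1}^{\theta_1}\frac{s-z_1}{a_1s+\alpha}\,ds+\frac{(\theta_2-z_2)^2}{2a_2}.$$
It satisfies $\dot V\le-(\theta_1-z_1)^2-(a_3/a_2)(\theta_2-z_2)^2$. The Jacobian at the equilibrium has negative trace and positive determinant. Hence Theorem 1(i) applies at every contagion rate $a_1$.

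### B. Undecided-state dynamics

This is a noisy version of the consensus protocol of [24]. The states are $+,-,0$, and
$$Q_{\pm0}=\alpha+h_\mp,\qquad Q_{0\pm}=\alpha+h_\pm,\qquad Q_{\pm\mp}=\alpha,\qquad0<\alpha<1/9.$$
Put $z=\theta_+-\theta_-$, $y=\theta_++\theta_-$, and $v=z^2$. Then
$$\dot v=a_1v(y_*-y),\qquad\dot y=q(y)+a_2v,\tag{10}$$
with $a_1=2$, $a_2=1/2$, $y_*=1-3\alpha$, and $q(y)=(2-3y)(y+2\alpha)/2$.

The function $q$ is concave and $q(0)>0>q(y_*)$. Set $v_*=-q(y_*)/a_2$. For $v>0$,
$$\frac d{dt}\Big[\frac{a_2}{a_1}(v-v_*\log v)+\frac{(y-y_*)^2}2\Big]=(y-y_*)\big(q(y)-q(y_*)\big)\le0.$$
By LaSalle's principle, solutions with $v>0$ converge to $(v_*,y_*)$, which is linearly stable. Solutions with $v=0$ converge to a saddle whose stable set is exactly $\{z=0\}$, so there are no cycles.

Thus Assumption 2 holds with two stable equilibria. Mixing is exponentially slow, but the system reaches a mixture of its two phases in time $O(\log n)$, however the opinions are initially placed.

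### C. An oscillating PIN model

Let $\mathsf H\subset\mathbb C$ be the convex hull of the sixth roots of unity, and let
$$\mathsf F=\{(z,y):\tfrac12\le y\le1,\ z\in y\mathsf H\}.$$
Take the twelve vertices of $\mathsf F$ as states, and its edges, in both directions, as $\mathcal T$. Three edges meet at each vertex $i$. Hence every $m\in\mathsf F$ has a unique representation $m-i=\sum_{j:(i,j)\in\mathcal T}q_{ij}(m)(j-i)$. The coefficients are affine in $m$, nonnegative, and positive for interior $m$.

Let $\xi=0.85+0.1\,\mathrm i$ and define the biaffine map
$$\mathcal B\big((z,y),(z',y')\big)=\Big(\xi\big(z+z'-\tfrac12(zy'+z'y)\big),\ y+y'-\tfrac54yy'+\tfrac14\operatorname{Re}z\overline{z'}\Big).$$
It maps $\mathsf F\times\mathsf F$ into $\mathsf F$. Indeed, by convexity, the inequalities $|\mathcal B_1|\le|\xi|\mathcal B_2$ and $\mathcal B_2\le1$ need only be checked at $(0,0)$ and at points $(z,1)$ with $|z|=1$. There they are immediate or reduce to $|z+z'|/2\le\frac12+|z+z'|^2/8\le1$. Moreover, $\mathsf H$ contains the disc of radius $|\xi|$, and $\mathcal B_2\ge y+y'-\frac32yy'\ge\frac12$.

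With $\alpha=0.01$ and $o=(0,4/5)$, set
$$Q_{ij}(h)=\alpha q_{ij}(o)+\sum_l h_l\,q_{ij}(\mathcal B(i,l)).$$
The barycenter $(z,y)=\sum_i\theta_i\,i$ satisfies
$$\dot z=z\big(\xi(2-y)-1-\alpha\big),\qquad\dot y=(\tfrac54y+\alpha)(\tfrac45-y)+\tfrac14|z|^2.$$
So $(|z|^2,y)$ solves a system of the form (10), with $y_*=2-(1+\alpha)/\operatorname{Re}\xi>4/5$. Since $\operatorname{Im}\xi\ne0$, its stable equilibrium corresponds to a stable periodic orbit, which attracts all solutions with $z\ne0$. The other solutions converge to a hyperbolic unstable equilibrium.

On $\mathcal P$, the matrix $Q(\theta)$ depends only on the barycenter. By Lemma 2(a) below, the remaining coordinates of $\theta$ contract exponentially, so (4) has the same phase portrait. Theorem 1(ii) applies.

## V. Proofs of the main results

Throughout, $\mathcal G$ is an $(\varepsilon,\kappa)$-expander. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend on $Q$, $\kappa$, and any auxiliary functions and radii already fixed, but never on $\mathcal G$ or $\varepsilon$. We choose $\varepsilon$ last, as small as needed. Since $n\ge\varepsilon^{-2}$, this also makes $n$ large.

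### A. Mean drift and discrete gradient

Applying (6) to the indicators of the sets $\{v:x_v=i\}$ and to coordinate vectors gives the first two of the bounds
$$\frac1n\sum_u|h_u-\theta|^2\le\varepsilon^2,\qquad\sum_vA_{vu}^2\le\varepsilon^2,\qquad\frac1d\le\varepsilon^2.\tag{11}$$
The third is the average of the second over $u$.

A *move* at $x$ is a pair $(v,j)$ with $(x_v,j)\in\mathcal T$, and sums over $(v,j)$ range over moves. There are at most $Cn$ moves. Their rates lie in $[c,C]$, because the local fields belong to the compact set $\mathcal L=\{h\ge0:\sum_ih_i\le\kappa\}$.

The mean drift is $D=L\theta=n^{-1}\sum_uQ(h_u)^\top\mathbf e_{x_u}$. By (11) and Taylor's formula, for smooth $F$,
$$D=\overline D(\theta)+O(\varepsilon),\qquad L(F\circ\theta)=\dot F(\theta)+O(\varepsilon).\tag{12}$$

For $f:\mathcal X\to\mathbb R$, define the *gradient* $\nabla f=(\nabla_uf)_{u\in\mathcal V}$ by
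$$\nabla_uf(x)=n\,\Pi\big(f(x^{ui})\big)_{i\in\mathcal A}\in E.$$
It does not depend on $x_u$. For $g\in E^{\mathcal V}$, put
$$\|g\|^2=\frac1n\sum_u|g_u|^2,\qquad\bar g=\frac1n\sum_ug_u,\qquad g_u^\perp=g_u-\bar g.$$
When $g$ depends on $x$, also put
$$\mathcal H_u^2=\sum_{(v,j)}|\Delta_{vj}g_u|^2,\qquad\mathcal H^2=\frac1n\sum_u\mathcal H_u^2=\sum_{(v,j)}\|\Delta_{vj}g\|^2.$$

If $g=\nabla f$, then $n\Delta_{vj}f=(g_v)_j-(g_v)_{x_v}$. Writing $\Gamma(f)=\sum_{(v,j)}Q_{x_vj}(h_v)|\Delta_{vj}f|^2$, we obtain
$$Lf=\langle D,\bar g\rangle+O(\|g^\perp\|),\qquad\Gamma(f)\le\frac Cn\|g\|^2,\qquad\|g\|\le Cn\|f\|_\infty.\tag{13}$$

**Lemma 1.** *Let $g=\nabla f$. At every configuration,*
$$\nabla_uLf=Lg_u+\Pi Q(h_u)g_u^\perp+J(\theta)^\top\bar g+b+R_u,\tag{14}$$
*where $b\in E$ does not depend on $u$, $|b|\le C\|g^\perp\|$, and $\|R\|\le C\varepsilon(\|g\|+\mathcal H)$.*

*Proof.* Since $h_u$ does not depend on $x_u$,
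$$Lf(x^{ui})=\sum_jQ_{ij}(h_u)f(x^{uj})+\sum_{(v,j),\,v\ne u}\big[Q_{x_vj}(h_v(x))+c^i_{vj}\big]\Delta_{vj}f(x^{ui}),$$
where
$$c^i_{vj}=Q_{x_vj}(h_v(x^{ui}))-Q_{x_vj}(h_v(x))=A_{vu}(\partial_i-\partial_{x_u})Q_{x_vj}(h_v(x))+O(A_{vu}^2).$$
Multiply by $n$ and apply $\Pi$ in the index $i$. The terms without $c^i_{vj}$ give $\Pi Q(h_u)g_u+Lg_u$.

For the other terms, use
$$n\big[\Delta_{vj}f(x^{ui})-\Delta_{vj}f(x)\big]=(\Delta_{vj}g_u)_i-(\Delta_{vj}g_u)_{x_u}.$$
By Cauchy–Schwarz and (11), replacing $\Delta_{vj}f(x^{ui})$ with $\Delta_{vj}f(x)$ costs at most $C\varepsilon\mathcal H_u$. The terms $O(A_{vu}^2)$ then contribute at most $Cd^{-1}\sum_vA_{vu}|g_v|$, whose norm is $O(\varepsilon^2\|g\|)$. The term containing $\partial_{x_u}$ is constant in $i$, so $\Pi$ removes it. What remains is
$$\sum_vA_{vu}B_{x_v}(h_v)g_v,\qquad\text{where }B_l(h)z=\Pi\big((\partial_iQ(h)z)_l\big)_{i\in\mathcal A}.$$

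By (6), replacing $A_{vu}$ with $1/n$ costs $O(\varepsilon\|g\|)$ in norm. By (11), the same is true of then replacing $h_v$ with $\theta$, and of replacing $\Pi Q(h_u)\bar g$ with $\Pi Q(\theta)\bar g$. Finally, differentiating (4) gives
$$J(\theta)^\top=\Pi Q(\theta)+\sum_l\theta_lB_l(\theta).$$
This proves (14) with $b=n^{-1}\sum_vB_{x_v}(\theta)g_v^\perp$. ∎

Consider in particular $f=F\circ\theta$ with $F$ smooth. Taylor's formula gives $g_u=\operatorname{grad}F+O(1/n)$, $\mathcal H=O(n^{-1/2})$, and $Lg_u=(\operatorname{Hess}F)\overline D+O(\varepsilon)$. Therefore
$$\|\nabla L(F\circ\theta)-\operatorname{grad}\dot F(\theta)\|\le C\varepsilon.\tag{15}$$

### B. A Bochner-type inequality

Individual local fields can be far from $\theta$. We therefore need a single norm that is contracted by all the matrices $Q(h)$.

**Lemma 2.** *(a) For every piecewise continuous $h(\cdot)$ with values in $\mathcal L$, the unit-time transition matrices of $\dot y=Q(h)y$ and $\dot\theta=Q(h)^\top\theta$ have all entries at least $c$.*

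*(b) There is a function $N:E\to\mathbb R$, homogeneous of degree two, such that $c|z|^2\le N(z)\le C|z|^2$ and $N-c|\cdot|^2$ is convex. Every subgradient $\pi$ of $N$ at $z$ satisfies*
$$|\pi|\le C|z|,\qquad\langle\pi,z\rangle=2N(z),\qquad\langle\pi,\Pi Q(h)z\rangle\le-|z|^2\quad(h\in\mathcal L).$$

*Proof.* See the Appendix. ∎

By (a), critical elements lie in the relative interior of $\mathcal P$.

Let $\mathfrak M$ be the space of matrices with zero row sums and off-diagonal support in $\mathcal T$. For $\Omega:\mathcal X\to\mathfrak M$, let $L^\Omega$ be the operator (2) with $Q(h_u(x))+\Omega(x)$ in place of $Q(h_u(x))$. If $\|\Omega\|_\infty$ is small, this is a Markov generator whose moves still have rates in $[c,C]$. Given a critical element $\mathcal K$, write $\varrho=\operatorname{dist}(\theta,\mathcal K)$.

**Lemma 3.** *Fix a critical element $\mathcal K$, constants $\beta\ge0$ and $C_0$, and a smooth family $J_0(\theta)$ of linear maps of $E$. Suppose that $\dot z=(J_0(\gamma(s))-\beta I)z$ is exponentially stable. Then there are functions $\mathcal N_\theta$ on $E^{\mathcal V}$, with $c\|g\|^2\le\mathcal N_\theta(g)\le C\|g\|^2$, that have the following property.*

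*Let $\varepsilon,\|\Omega\|_\infty\le c$ and $w:\mathcal X\to\mathbb R_+$. Let $g(t,x)$ be $C^1$ in $t$ and satisfy*
$$(\partial_t-L^\Omega+w)g_u=\Pi Q(h_u)g_u^\perp+J_0(\theta)^\top\bar g+b+R_u,\tag{16}$$
*with $b$ independent of $u$ and $|b|\le C_0\|g^\perp\|$. Then $U(t,x)=\mathcal N_{\theta(x)}(g(t,x))$ satisfies*
$$(\partial_t-L^\Omega)U\le2(\beta-w)U-\|g\|^2-c\mathcal H^2+C\big(\varepsilon+\|\Omega\|_\infty+\varrho\big)\|g\|^2+C\|R\|^2.\tag{17}$$

Here $\partial_tU$ is the right derivative. Since $U$ is locally Lipschitz in $t$, Dynkin's formula applies to it.

*Proof.* Let $\Psi_0(s,\sigma)$ be the transition matrix of the stable linear system, and set
$$S(\gamma(s))=3\int_{-\infty}^s\Psi_0(s,\sigma)\Psi_0(s,\sigma)^\top d\sigma.$$
This is well defined on $\mathcal K$. Extend it to a smooth, symmetric, positive definite function on $\mathcal P$. Differentiating the integral gives
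$$J_0S+SJ_0^\top-\dot S=2\beta S-3I+O(\varrho).$$
For a constant $M$ to be chosen, define
$$\mathcal N_\theta(g)=\langle\bar g,S(\theta)\bar g\rangle+\frac Mn\sum_uN(g_u^\perp).$$

Fix $(t,x)$. Choose subgradients $\pi_u$ of $N$ at $g_u^\perp$ that realize the right derivatives in $t$. For $\tilde g\in E^{\mathcal V}$, put
$$\mathcal D[\tilde g]=2\langle S\bar g,\bar{\tilde g}\rangle+\frac Mn\sum_u\langle\pi_u,\tilde g_u^\perp\rangle.$$
Then $\partial_tU=\mathcal D[\partial_tg]$ and $\mathcal D[g]=2U$.

We first apply $\mathcal D$ to (16). The vectors $y_u=\Pi Q(h_u)g_u^\perp$ have average
$$\bar y=\frac1n\sum_u\Pi\big(Q(h_u)-Q(\theta)\big)g_u^\perp=O(\varepsilon\|g\|).$$
By Lemma 2, $\mathcal D[y]\le-M\|g^\perp\|^2+C(1+M)\varepsilon\|g\|^2$. Since $b$ does not depend on $u$,
$$\mathcal D[b]=2\langle S\bar g,b\rangle\le|\bar g|^2+C_1\|g^\perp\|^2,$$
with $C_1$ independent of $M$. Taking $M=C_1+2$, we get
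$$\mathcal D[(\partial_t-L^\Omega)g]-\langle\bar g,\dot S\bar g\rangle\le2(\beta-w)U-2\|g\|^2+C(\varepsilon+\varrho)\|g\|^2+C\|g\|\|R\|.$$

Next we bound $L^\Omega U$ from below. A move changes $S$ by $O(1/n)$, so strong convexity gives
$$\Delta_{vj}U\ge\mathcal D[\Delta_{vj}g]+c\|\Delta_{vj}g\|^2+\langle\bar g,(\Delta_{vj}S)\bar g\rangle-\frac Cn\big(\|g\|\|\Delta_{vj}g\|+\|\Delta_{vj}g\|^2\big).$$
Multiply by the rates and sum. The last term contributes at most $C(n^{-1/2}\|g\|\mathcal H+\mathcal H^2/n)$ in absolute value. Also, $L^\Omega(S\circ\theta)=\dot S+O(\varepsilon+\|\Omega\|_\infty)$ by (12). Hence
$$L^\Omega U\ge\mathcal D[L^\Omega g]+\langle\bar g,\dot S\bar g\rangle+c\mathcal H^2-C(\varepsilon+\|\Omega\|_\infty)\|g\|^2.$$
Combining the two estimates and applying Young's inequality to $\|g\|\|R\|$ proves (17). ∎

### C. Proof of Theorem 3

We construct a vector-valued function $\psi$ on $\mathcal X$ such that, near $\mathcal K$, $L\psi=\Lambda\psi$ up to an error that is small *relative to $|\psi|$*. Here $\Lambda$ is expanding. In this proof, constants do not depend on the small radius $r$. We put $\delta=\sqrt r$ and assume $\varepsilon\le r^2$.

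*Step 1: unstable coordinates of the ODE.* Let $\Psi(s)$ be the fundamental matrix of (5), with $\Psi(0)=I$. Let $\Pi_+$ be the spectral projection of $\Psi(T)$ for the multipliers of modulus greater than one, and let $\mathbb F$ be the complexification of its range. Choose $\Lambda$ on $\mathbb F$ with $e^{T\Lambda}=\Psi(T)|_{\mathbb F}$, taking $\Lambda=J|_{\mathbb F}$ for an equilibrium.

The eigenvalues of $\Lambda$ have positive real parts. Regarding $\mathbb F$ as a real space, we can thus choose an inner product and $\beta>0$ such that $\langle v,\Lambda v\rangle\ge2\beta|v|^2$.

The maps $Y(s)=e^{s\Lambda}\Pi_+\Psi(s)^{-1}:E\to\mathbb F$ are nonzero and $T$-periodic, and constant for an equilibrium. They satisfy $\dot Y+YJ=\Lambda Y$ and $Y\dot\gamma=0$. Near $\mathcal K$, set $\ell(\theta)=Y(s)(\theta-\gamma(s))$, where $\gamma(s)$ is the point of $\mathcal K$ nearest to $\theta$. Extend $\ell$ smoothly to $\mathcal P$. On $\mathcal K$ we have $\ell=0$ and $\ell'=Y$. Consequently, $\dot\ell-\Lambda\ell$ and its differential both vanish on $\mathcal K$.

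*Step 2: a stabilizing feedback.* For interior $\theta$, the map $Z\mapsto Z^\top\theta$ sends $\mathfrak M$ onto $E$, because $\mathcal T$ is connected. Given $\beta_1>0$, there is therefore a smooth family of real-linear maps $Z_\theta:\mathbb F\to\mathfrak M$ such that
$$Z_{\gamma(s)}(v)^\top\gamma(s)=-\beta_1\operatorname{Re}\big(\Psi(s)e^{-s\Lambda}v\big).$$
Note that the right-hand side depends on $s$ only through $\gamma(s)$. Put $\Omega_*(\theta)=Z_\theta(\ell(\theta))$ and
$$J_0(\theta)z=J(\theta)z+\big(\Omega_*'(\theta)z\big)^\top\theta.$$
On $\mathcal K$, we have $J_0=J-\beta_1\Psi\Pi_+\Psi^{-1}$, with fundamental matrix $\Psi(s)e^{-\beta_1s\Pi_+}$. Fix $\beta_1$ so large that all its multipliers have modulus at most one. Then $J_0$ and $\beta$ satisfy the hypothesis of Lemma 3.

Let $\chi_0:\mathbb R_+\to[0,1]$ be smooth, equal to one on $[0,2]$ and zero on $[3,\infty)$. For a constant $M_1$ to be chosen, set
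$$\chi=\chi_0(\varrho/r),\qquad w=M_1\big(1-\chi_0(2\varrho/r)\big).$$
Derivatives of order $j$ of these cutoffs are $O(r^{-j})$ and $O(M_1r^{-j})$, respectively. We regard functions of $\theta$ as functions on $\mathcal X$, take gradients componentwise, and use the norm
$$[f]=r^{-1}\|f\|_\infty+\max_x\|\nabla f(x)\|.$$
For $\varphi:\mathcal X\to\mathbb F$ with $[\varphi]\le\delta$, define
$$\psi=\chi\ell+\varphi,\qquad\Omega(x)=Z_{\theta(x)}(\psi(x)).$$
Then $\|\Omega\|_\infty\le Cr$. We claim that, for a suitable $M_1$ and small $r$,
$$\big[e^{t(L^\Omega-w)}f\big]\le Ce^{\beta t}[f]\qquad\text{for all }f\text{ and }t\ge0.\tag{18}$$

*Step 3: proof of (18).* Let $f_t=e^{t(L^\Omega-w)}f$ and $g=\nabla f_t$, and note that $\|f_t\|_\infty\le\|f\|_\infty$. The function $\Omega_0=\chi\Omega_*$ has first derivatives $O(1)$ and second derivatives $O(1/r)$. Hence
$$n\Delta_{ui}\Omega=(\partial_i-\partial_{x_u})\Omega_0+O(a_u),\qquad a_u=|\nabla_u\varphi|+r.$$
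Since $\|a\|\le2\delta$, we have $a_u\le2\delta\sqrt n$, and so $\sqrt n\,|\Delta_{ui}\Omega|\le C\delta$.

Expand $\nabla_u(L^\Omega-L)f_t$ as in Lemma 1. The moves of agent $u$ contribute $O(r|g_u|)$. The other moves, with $\Omega$ frozen at $x$, contribute $(L^\Omega-L)g_u$. What remains is the projection of the vector with entries
$$n\sum_{(v,j),\,v\ne u}(\Delta_{ui}\Omega)_{x_vj}\,\Delta_{vj}f_t(x^{ui}).$$
Replacing $x^{ui}$ with $x$ in the last factor costs at most $C\sqrt n|\Delta_{ui}\Omega|\mathcal H_u\le C\delta\mathcal H_u$. The entries thus equal
$$\frac1n\sum_v\big((\partial_i-\partial_{x_u})\Omega_0\,g_v\big)_{x_v}+O\big(a_u\|g\|+r|g_u|+\delta\mathcal H_u\big).$$

After projection, the main term does not depend on $u$. Its part involving $g^\perp$ is $O(\|g^\perp\|)$, and we include it in $b$. Its part involving $\bar g$ equals $(J_0-J)^\top\bar g$ where $\varrho\le2r$, and is $O(|\bar g|)$ everywhere. Finally, $\nabla_u(wf_t)=wg_u+O(M_1\|f\|_\infty/r)$.

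Together with Lemma 1, this shows that $g$ satisfies (16), with $C_0$ independent of $r$ and $M_1$, and with
$$\|R\|\le C\delta(\|g\|+\mathcal H)+C\mathbf 1_{\{\varrho>2r\}}\|g\|+CM_1\|f\|_\infty/r.$$
For small $r$, the term $-c\mathcal H^2$ in (17) absorbs $C\delta^2\mathcal H^2$, and $-\|g\|^2$ absorbs all terms of order $\delta\|g\|^2$. We are left with
$$(\partial_t-L^\Omega)U\le2(\beta-w)U+C\mathbf 1_{\{\varrho>2r\}}U+CM_1^2r^{-2}\|f\|_\infty^2.$$
Since $w=M_1$ where $\varrho>2r$, a large fixed $M_1$ gives
$$(\partial_t-L^\Omega)U\le2\beta U+Cr^{-2}\|f\|_\infty^2.$$
The maximum principle yields (18).

*Step 4: the fixed point.* Let $\mathrm{res}=\chi\,(L\ell-\Lambda\ell)$. By Step 1, (12), and (15), on $\{\varrho\le4r\}$ we have
$$|L\ell-\Lambda\ell|\le Cr^2,\qquad\|\nabla(L\ell-\Lambda\ell)\|\le Cr.$$
Hence $[\mathrm{res}]\le Cr$. With $\Omega$ determined by $\varphi$ as in Step 2, define
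$$\mathcal F(\varphi)=\int_0^\infty e^{-t\Lambda}e^{t(L^\Omega-w)}\mathrm{res}\,dt=(\Lambda+w-L^\Omega)^{-1}\mathrm{res}.$$
Since $\|e^{-t\Lambda}\|\le e^{-2\beta t}$, (18) gives $[\mathcal F(\varphi)]\le Cr\le\delta$ for small $r$. So $\mathcal F$ is a continuous self-map of the finite-dimensional ball $\{[\varphi]\le\delta\}$. By Brouwer's theorem it has a fixed point $\varphi$.

At $x\in\mathcal X_{\mathcal K}(r)$ we have $w=0$, and $\chi=1$ at $x$ and at every $x^{uj}$. The fixed-point equation becomes
$$L\psi-\Lambda\psi=(L-L^\Omega)\varphi=O\big(|\Omega(x)|\,\|\nabla\varphi\|\big)=O\big(\delta|\psi(x)|\big).\tag{19}$$

*Step 5: escape.* On $\mathcal X_{\mathcal K}(r)$, the entries of $\theta$ and the norm of $\ell'$ are bounded below. The vectors $\mathbf e_j-\mathbf e_i$, $(i,j)\in\mathcal T$, span $E$. Hence $\Gamma(\ell)\ge c/n$, whereas $\Gamma(\varphi)\le C\delta^2/n$ by (13). For small $r$, it follows that $c/n\le\Gamma(\psi)\le C/n$. In particular, $|\Delta_{vj}\psi|^2\le C/n$ for every move.

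Let $G=M_2+n|\psi|^2$ with $M_2\ge1$. By (19), on $\mathcal X_{\mathcal K}(r)$,
$$LG=2n\langle\psi,L\psi\rangle+n\Gamma(\psi)\ge c(1+n|\psi|^2),\qquad\Gamma(G)\le C(1+n|\psi|^2).$$
For positive numbers $s$ and $s'$,
$$\frac1{s'}-\frac1s=-\frac{s'-s}{s^2}+\frac{(s'-s)^2}{s^2s'}.$$
For a large fixed $M_2$, this gives
$$L(1/G)\le-\frac{LG-\Gamma(G)/M_2}{G^2}\le-\frac cG.$$
Thus $e^{ct}/G(X(t))$, stopped at $\tau$, is a supermartingale. Since $1\le G\le Cn$, the theorem follows. ∎

### D. Reaching the attractors

From now on, Assumption 2 is in force.

The martingale $\Theta(t)-\int_0^tD(X(s))\,ds$ has jumps $O(1/n)$ and predictable quadratic variation $O(1/n)$ per unit time. By Freedman's inequality [25], it moves by more than a given constant on an interval of length two with probability at most $Ce^{-cn}$. For $\delta>0$, let $\mathsf E_t$ be the event that, for all $s\le t$ and $\sigma\in[0,1]$,
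$$|\Theta(s+\sigma)-\Phi_\sigma\Theta(s)|\le\delta,\qquad|V(\Theta(s+\sigma))-V(\Phi_\sigma\Theta(s))|\le\delta.$$
By (12), Gronwall's lemma, and uniform continuity of $V$, we have $\mathbb P_x(\mathsf E_t^c)\le C(1+t)e^{-cn}$ when $\varepsilon$ is small in terms of $\delta$.

**Proposition 1.** *For every $r>0$ there is $r'\in(0,r]$ such that the following holds for small $\varepsilon$. If $\mathcal K$ is stable and $x\in\mathcal X_{\mathcal K}(r')$, then*
$$\mathbb P_x\big(X\text{ leaves }\mathcal X_{\mathcal K}(r)\text{ by time }t\big)\le C(1+t)e^{-cn}.\tag{20}$$
*For every $x$, the hitting time $\sigma_r$ of $\bigcup_a\mathcal X_{\mathcal K_a}(r)$ satisfies*
$$\mathbb P_x(\sigma_r>t)\le Cne^{-ct}.\tag{21}$$

We call $r'$ a *trapping radius* for $r$.

*Proof.* We may take $r$ small. Then Theorem 3 applies to every unstable element, the closed $2r$-neighborhoods of the elements are disjoint, and those of the stable elements lie in their basins. Note that $V$ is constant on each element. Define
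$$\mathsf m(s)=\min\{V(\theta)-V(\Phi_1\theta):\operatorname{dist}(\theta,\mathcal Z)\ge s\}>0.$$
Choose $\bar r$ so that solutions starting within $\bar r$ of an element remain within $r/2$ of it for one unit of time. Set $\eta=\mathsf m(\bar r)/6$. Choose $r'<\bar r/2$ so that $|V-V(\mathcal K)|\le\eta$ within $2r'$ of each element $\mathcal K$. We work on $\mathsf E_t$ with $\delta=\min\{\eta,r/2,\mathsf m(r')/2\}$.

Suppose that $\operatorname{dist}(\Theta,\mathcal Z)>r'$ on an interval $[s,s')\subset[0,t]$. Cutting it into unit intervals gives
$$V(\Theta(s'))\le V(\Theta(s))-\lfloor s'-s\rfloor\,\mathsf m(r')/2+\delta.\tag{22}$$
In particular, such intervals have length at most a constant $T_0$.

Now suppose that $X$ visits $\mathcal X_{\mathcal K}(r')$ and next leaves $\mathcal X_{\mathcal K}(r)$ at a time $\tau\le t$. Let $s$ be the last time before $\tau$ at which it jumps out of $\mathcal X_{\mathcal K}(r')$. Then $X(s)\in\mathcal X_{\mathcal K}(2r')$. By the choice of $\bar r$, we have $\tau-1>s$, and the distance of $\Theta(\tau-1)$ from $\mathcal K$ lies in $(\bar r,r]$. Using (22) on $[s,\tau-1)$,
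$$V(\Theta(\tau))\le V(\Theta(\tau-1))-6\eta+\delta\le V(\mathcal K)-3\eta.$$

If $\mathcal K$ is stable this is impossible, since $V\ge V(\mathcal K)$ on its basin. This proves (20).

If $\mathcal K$ is unstable, (22) shows that the next element $\mathcal K'$ approached within $r'$ has $V(\mathcal K')\le V(\mathcal K)-\eta$. So, before time $\min\{\sigma_r,t\}$, the path consists of boundedly many sojourns near unstable elements, together with intervals of length at most $T_0$. If $\sigma_r>t$, one of these sojourns lasts at least $ct-C$. Theorem 3 and the strong Markov property give
$$\mathbb P_x(\sigma_r>t)\le Cne^{-ct}+C(1+t)e^{-cn}.$$
This implies (21) for $t\le n$. For larger $t$, apply the Markov property at multiples of $n$. ∎

### E. Relaxation near an attractor

Fix a stable element $\mathcal K$. Let $\iota=0$ if it is an equilibrium and $\iota=1$ if it is a periodic orbit.

**Proposition 2.** *There is $r_1>0$ such that, for small $\varepsilon$, all $x\in\mathcal X_{\mathcal K}(r_1)$, all $f$, and all $t\ge0$,*
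$$\|\nabla\mathsf P_tf(x)\|^2\le Ce^{-ct}\,\mathsf P_t\|\nabla f\|^2(x)+C\iota\int_0^te^{-c(t-s)}\|L\mathsf P_sf\|_\infty^2\,ds+Ce^{-cn}\|f\|_\infty^2.\tag{23}$$

*Proof.* For an equilibrium, put $\zeta=0$. For a periodic orbit, let $\zeta(\gamma(s))$ be the periodic solution of $\dot\zeta=-J^\top\zeta$ with $\langle\zeta,\dot\gamma\rangle=1$, extended smoothly to $\mathcal P$. Set $J_0=J-\overline D\zeta^\top$.

The system $\dot z=J_0(\gamma(s))z$ is exponentially stable. This is clear for an equilibrium. For a periodic orbit, its solutions are spanned by $e^{-s}\dot\gamma(s)$ and the solutions of (5) orthogonal to $\zeta$, which decay exponentially.

Let $f_t=\mathsf P_tf$ and $g=\nabla f_t$. By (12) and (13),
$$J^\top\bar g=J_0^\top\bar g+\zeta\langle\overline D,\bar g\rangle=J_0^\top\bar g+\zeta\big(Lf_t+O(\|g^\perp\|)+O(\varepsilon\|g\|)\big).$$
The term $\zeta\,O(\|g^\perp\|)$ does not depend on $u$, and we include it in $b$. By Lemma 1, (16) holds with $\Omega=0$, $w=0$, and
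$$\|R\|\le C\varepsilon(\|g\|+\mathcal H)+C\iota|Lf_t|.$$
Lemma 3 with $\beta=0$ provides $r_0>0$ such that, on $\mathcal X_{\mathcal K}(r_0)$,
$$(\partial_t-L)U\le-cU+C\iota|Lf_t|^2.$$

Let $r_1$ be a trapping radius for $r_0$, and let $\tau$ be the exit time from $\mathcal X_{\mathcal K}(r_0)$. Apply Dynkin's formula to $e^{-cs}U(t-s,X(s))$ up to time $\min\{t,\tau\}$. This gives the first two terms of (23), plus a boundary term at most $Cn^2\|f\|_\infty^2\,\mathbb E_xe^{-c\tau}$. By (20), the last expectation is exponentially small in $n$. ∎

We may decrease $r_1$ freely. Let $r_2$ be a trapping radius for $r_1/4$, and $r_3$ a trapping radius for $r_2$. Fix a configuration $x_*$ whose type is within $O(1/n)$ of $\mathcal K$. Let $\nu$ be the law $\tilde\nu=\mathsf P_{n^2}(x_*,\cdot)$ conditioned on $\mathcal X_{\mathcal K}(r_3)$. By (20), $\|\nu-\tilde\nu\|_{\rm TV}\le Ce^{-cn}$.

**Proposition 3.** *Let $\omega(t)=ne^{-ct}$ if $\iota=0$, and $\omega(t)=e^{-ct/n}$ if $\iota=1$. For small $\varepsilon$, all $x\in\mathcal X_{\mathcal K}(r_3)$, and all $t\ge0$,*
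$$\|\mathsf P_t(x,\cdot)-\nu\|_{\rm TV}\le C\omega(t)+C(1+t)e^{-cn}.\tag{24}$$

*Proof.* Write $L=\lambda(\mathsf K-I)$ with $\lambda=Cn$ and $\mathsf K$ stochastic. If $\mathsf n$ is Poisson with mean $\lambda t$, then
$$L\mathsf P_tf=t^{-1}\,\mathbb E\big[(\mathsf n-\lambda t)\mathsf K^{\mathsf n}f\big].$$
Hence $\|L\mathsf P_tf\|_\infty\le C\min\{n,\sqrt{n/t}\}\|f\|_\infty$. Splitting the integral in (23) at $t/2$, we obtain on $\mathcal X_{\mathcal K}(r_1)$
$$\|\nabla\mathsf P_tf\|\le C\big(ne^{-ct}+\iota\sqrt{n/t}+e^{-cn}\big)\|f\|_\infty.$$

Any two configurations in $\mathcal X_{\mathcal K}(r_1/4)$ can be joined by a sequence of at most $C$ configurations such that the segments between consecutive types stay within $r_1/2$ of $\mathcal K$. For consecutive $y,y'$, let $Y_s$ have independent coordinates, equal to $y_u'$ with probability $s$ and to $y_u$ otherwise. For every $F:\mathcal X\to\mathbb R$,
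$$\Big|\frac d{ds}\mathbb EF(Y_s)\Big|=\Big|\frac1n\sum_u\mathbb E\big[(\nabla_uF(Y_s))_{y_u'}-(\nabla_uF(Y_s))_{y_u}\big]\Big|\le\sqrt2\,\mathbb E\|\nabla F(Y_s)\|.$$
By Hoeffding's inequality, $Y_s\in\mathcal X_{\mathcal K}(r_1)$ except with probability $Ce^{-cn}$. Taking $F=\mathsf P_tf$ and integrating, we find, for $x,y\in\mathcal X_{\mathcal K}(r_1/4)$,
$$\|\mathsf P_t(x,\cdot)-\mathsf P_t(y,\cdot)\|_{\rm TV}\le C\big(ne^{-ct}+\iota\sqrt{n/t}+e^{-cn}\big).$$

If $\iota=1$, the right-hand side is at most $1/2$ at $t=C_1n$, for a large constant $C_1$. Couple two chains maximally at multiples of this time. While both remain in $\mathcal X_{\mathcal K}(r_1/4)$, each attempt succeeds with probability at least $1/2$. Using (20), we conclude in both cases that, for $x,y\in\mathcal X_{\mathcal K}(r_2)$,
$$\|\mathsf P_t(x,\cdot)-\mathsf P_t(y,\cdot)\|_{\rm TV}\le C\omega(t)+C(1+t)e^{-cn}.\tag{25}$$

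For $t\le n^2$, write $\tilde\nu=\mathsf P_{n^2-t}(x_*,\cdot)\mathsf P_t$. For $t>n^2$, write $\mathsf P_t(x,\cdot)=\mathsf P_{t-n^2}(x,\cdot)\mathsf P_{n^2}$. In each case, (20) bounds the mass of the intermediate law outside $\mathcal X_{\mathcal K}(r_2)$, and (25) gives (24). ∎

### F. Proofs of Theorems 1 and 2 and of Corollary 1

*Proof of Theorem 2.* Use the same radii for all attractors, with $r_1\le r$ and the sets $\mathcal X_{\mathcal K_a}(r_1)$ disjoint. Let $\nu_a$ be the distribution of Proposition 3 for $\mathcal K_a$, let $\sigma=\sigma_{r_3}$, and set
$$p_a(x)=\mathbb P_x\big(X(\sigma)\in\mathcal X_{\mathcal K_a}(r_3)\big).$$
On $\{\sigma\le t/2\}$, use the strong Markov property and (24). The complementary event is controlled by (21). This proves (7). Averaging (7) over $\mu$ at $t=n^2$ completes (a).

For (b) and (c), we use the identity
$$\operatorname{Var}_xf(X(t))=\int_0^t\mathsf P_s\Gamma(\mathsf P_{t-s}f)(x)\,ds.$$
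By (13) and (20), if $x\in\mathcal X_{\mathcal K_a}(r_3)$ and $t\le n^2$, the configurations outside $\mathcal X_{\mathcal K_a}(r_1)$ contribute at most $Cte^{-cn}\|f\|_\infty^2$.

If $\mathcal K_a$ is an equilibrium, take $x=x_*$ and $t=n^2$. By (13) and (23),
$$\operatorname{Var}_{\tilde\nu}f\le\frac Cn\,\mathbb E_{\tilde\nu}\|\nabla f\|^2+Ce^{-cn}\|f\|_\infty^2.$$
We have $\|\nabla f\|^2/n\le\sum_{u,j}(\Delta_{uj}f)^2$, and replacing $\tilde\nu$ with $\nu_a$ only changes the last term. This proves (8).

If $\mathcal K_a$ is periodic, take $f=\theta_i$. Then $\|\nabla f\|\le C$ and $\|L\mathsf P_sf\|_\infty\le\|Lf\|_\infty\le C$. By (23), $\|\nabla\mathsf P_tf\|\le C$ on $\mathcal X_{\mathcal K_a}(r_1)$, uniformly in $t$. The variance identity gives (9) for $t\le n$. For $t>n$ it is trivial. ∎

*Proof of Theorem 1.* The upper bounds in (i) and (ii) follow from Theorem 2(a).

For the lower bound in (ii), fix $s_0\in(0,1]$ smaller than the period. There are $\eta,r>0$ such that $|\Phi_{s_0}\theta-\theta|\ge4\eta$ within distance $r$ of $\mathcal K_1$. Apply Theorem 2(a) with this $r$, and use $\mathsf E_1$ with $\delta=\eta$. The stationary process then satisfies $|\Theta(s_0)-\Theta(0)|\ge3\eta$ with probability at least $1-Ce^{-cn}$. Hence, under $\mu$, the type lies in any given ball of radius $\eta$ with probability at most $\frac12+Ce^{-cn}\le0.6$.

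On the other hand, start near $\mathcal K_1$ and let $t=c_1n$ with $c_1$ small. By (9) and Chebyshev's inequality, $\Theta(t)$ lies in one such ball with probability at least $0.9$. Therefore $t_{\rm mix}\ge c_1n$.

In case (iii), (20) shows that chains started near different attractors have laws at distance greater than $1/2$ up to time $e^{cn}$. This is the lower bound. For the upper bound, $L+CnI$ dominates entrywise the sum over the agents of $c\mathbf 1_{\mathcal T}$, where $\mathbf 1_{\mathcal T}$ is the adjacency matrix of $\mathcal T$. Thus
$$\mathsf P_1(x,y)\ge e^{-Cn}\prod_u\big(e^{c\mathbf 1_{\mathcal T}}\big)_{x_uy_u}\ge e^{-C'n},$$
and Doeblin's argument applies. ∎

*Proof of Corollary 1.* By construction, $\nu_a(p_{a'})=\mathbf 1_{\{a=a'\}}$. So $\mathsf Rf=\sum_ap_a\nu_a(f)$ is a projection of rank $k$ and norm one on $\ell^\infty(\mathcal X)$. Let $t_0=n$ if all attractors are equilibria, and $t_0=n^2$ otherwise. By (7), $\|\mathsf P_t-\mathsf R\|\le\eta:=e^{-cn}$ for $t\in[t_0,2t_0]$.

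The resolvent of $\mathsf R$ at $\xi$ has norm at most $1/|\xi-1|+2/|\xi|$. Hence, for $s\in[0,1]$, the spectrum of $\mathsf R+s(\mathsf P_t-\mathsf R)$ lies in the discs of radius $3\eta$ about $0$ and $1$. By continuity in $s$, exactly $k$ eigenvalues of $\mathsf P_t$ lie in the second disc.

If $z$ is an eigenvalue of $L$, then $e^{tz}$ stays in one disc for all $t\in[t_0,2t_0]$. In the first disc, $\operatorname{Re}z\le\log(3\eta)/t_0\le-cn/t_0$. In the second, $tz$ stays within $C\eta$ of a fixed multiple of $2\pi\mathrm i$, so $|z|\le C\eta/t_0$. ∎

## VI. Conclusion

Under Assumptions 1 and 2, a fixed amount of spectral expansion is enough for a noisy interaction system to inherit the long-run structure of its mean-field ODE. Unstable orbits are left in logarithmic time, each attractor carries exactly one phase, and stable oscillations stay coherent on the time scale $n$.

Several questions remain open. The required expansion depends on the noise level, so the vanishing-noise limit at fixed degree is not covered. Neither are Erdős–Rényi graphs of bounded mean degree, which violate Definition 2, nor chaotic attractors. Finally, when $k\ge2$, the results reduce equilibrium selection to the weights $\mu(p_a)$ but do not determine them.

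## Appendix: Proof of Lemma 2

For $h\in\mathcal L$, Assumption 1 gives $Q(h)+CI\ge c\mathbf 1_{\mathcal T}$ entrywise. By the Peano–Baker series, the unit-time transition matrix of $\dot y=Q(h(t))y$ dominates $e^{-C}\exp(c\mathbf 1_{\mathcal T})$. This matrix is positive because $\mathcal T$ is strongly connected. The transposed equation is handled in the same way. This proves (a).

The transition matrices of $\dot y=Q(h(t))y$ are stochastic. By (a), $\max_iy_i-\min_iy_i$ therefore decays exponentially. The projection $z=\Pi y$ solves $\dot z=\Pi Q(h(t))z$, so, uniformly in $h(\cdot)$,
$$e^{-Ct}|z(0)|\le|z(t)|\le Ce^{-ct}|z(0)|.$$
Define
$$N(z)=\sup_{h(\cdot)}\int_0^\infty|z(t)|^2dt,\qquad z(0)=z.$$
Each integral is a quadratic form in $z$ lying between $c|z|^2$ and $C|z|^2$. Hence $N$ is homogeneous of degree two and has the same bounds. Also, $N-c|\cdot|^2$ is a supremum of nonnegative quadratic forms, so it is convex. The relations $|\pi|\le C|z|$ and $\langle\pi,z\rangle=2N(z)$ follow from convexity and homogeneity.

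Finally, use a constant control $h$ on $[0,s]$, followed by an arbitrary control. This gives
$$\langle\pi,z(s)-z\rangle\le N(z(s))-N(z)\le-\int_0^s|z(t)|^2dt.$$
Dividing by $s$ and letting $s\downarrow0$ yields $\langle\pi,\Pi Q(h)z\rangle\le-|z|^2$. ∎
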